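# Initialization Matters: A Short Proof of Benign Overfitting for Two-Layer ReLU CNNs with Fully Trainable Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Meng, Cao and Zou (2024) studied ReLU convolutional networks (CNNs) with both layers trained on signal-noise data. They found that the signal-to-noise ratio (SNR) separating benign from harmful overfitting depends on the initial scale of the output layer. We give a short, self-contained proof of this phase transition. It rests on one scalar, the accumulated loss derivative, which we bound by a perceptron argument. Convergence and both test error estimates follow from that bound. We never compare the loss derivatives of two samples or track the layer ratio of a filter on a sample. We recover the original thresholds and convergence time. Counterexamples show that the original statements need three corrections, which our theorems include.

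## 1 Introduction

An over-parameterized model can fit its training set by memorizing noise and still predict well. This behavior is known as *benign overfitting* (Bartlett et al., 2020). For neural networks, deciding when it occurs requires some control of the training trajectory.

Such control was first obtained with the output layer frozen. Frei et al. (2022) treated smoothed leaky ReLU networks. Cao et al. (2022) introduced a signal-noise decomposition of the filters of a CNN, and Kou et al. (2023) used it to locate the boundary between benign and harmful overfitting for the ReLU activation. Shang et al. (2024), cited below as [SMCZ], trained both layers. They discovered that the boundary moves once the output initialization falls below a critical scale.

Their proof, the only one we know, follows the trajectory in detail. It splits training into two stages, and into three periods when the initialization is small. In each regime, nested inductions control all decomposition coefficients, the ratios of loss derivatives, the activation sets, and two families of ratios between the layers. We show that much less information suffices.

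### 1.1 Our Main Results

Let $d$ be the dimension, $n$ the sample size, $m$ the width, $\eta$ the learning rate, $\mu$ the signal, $\sigma_p$ the noise level and $v_0$ the initial output weight.

**Theorem 1.1 (Informal).** *Let $\tilde v=n^{1/4}\sigma_p^{-1/2}d^{-1/4}m^{-1/2}$. In high dimension, with small hidden initialization and learning rate, gradient descent reaches training loss $\epsilon$ in $\tilde O(\sqrt n/(\eta\sigma_p\sqrt d\,\epsilon))$ steps. The fitted network has small test error above the following threshold, and test error at least $0.2$ below it:*

- *for $v_0\ge\tilde v$, the threshold is $\|\mu\|^4/\sigma_p^4=\tilde\Theta(d/n)$;*
- *for $v_0\le\tilde v$, the threshold is $\|\mu\|^2/\sigma_p=\tilde\Theta(1/(mv_0^2))$.*

Section 3 gives the formal statements and lists their differences from those of [SMCZ]. The only outside results we use are standard concentration inequalities.

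### 1.2 Additional Related Works

**Perceptron arguments.** Comparing upper and lower bounds on the growth of the weights is the method of Novikoff (1962). Brutzkus et al. (2018), Ji and Telgarsky (2020) and Telgarsky (2022) applied it to two-layer networks. In the last two works, the summed loss derivative plays the role of the mistake count, as it does here. The closest precedent for our approach is Karhadkar et al. (2024). They combine a perceptron bound with singular value estimates to study benign and harmful overfitting, for leaky ReLU networks with hinge loss and a fixed output layer. In our setting the output layer moves and filters can switch off.

**Homogeneous networks.** Lemma B.2 is a discrete form of the balancing law of Du et al. (2018). Expressing norm growth through the margins is also standard (Lyu and Li, 2020). Xiang and Chakraborty (2026) study alignment and convergence for CNNs with two trained layers, but do not estimate the test error.

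**Signal learning via two-layer networks.** We use the decomposition of Cao et al. (2022) and the observation of Kou et al. (2023) that noise activations tend to persist. Our test error lower bound is a two-point version of the symmetry argument in the latter paper. We avoid the loss-ratio technique of Chatterji and Long (2021), on which Kou et al. (2023) and [SMCZ] rely.

## 2 Problem Setup

**Definition 2.1 (Data Model).** Fix a nonzero $\mu\in\mathbb R^d$. Draw $y$ uniformly from $\{\pm1\}$ and, independently, $\xi\sim\mathcal N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$. The input consists of the patches $x^{(1)}=y\mu$ and $x^{(2)}=\xi$.

[SMCZ] describe the position of the signal as random. However, their update equations and test analysis pair the first output weight of each filter with the signal, and the second with the noise, for every sample. Definition 2.1 is therefore the model they analyze. We make no claim about positions redrawn for each sample.

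**CNN Model.** With $\sigma(z)=\max\{z,0\}$, the network is
$$f(x)=\sum_{r=1}^{2m}j_r\big[a_r\sigma(\langle w_r,x^{(1)}\rangle)+b_r\sigma(\langle w_r,x^{(2)}\rangle)\big].$$
Half of the fixed signs $j_r$ are $+1$ and half are $-1$. The weights $a_r,b_r$ are written $v_{j,r,1},v_{j,r,2}$ in [SMCZ].

**Initialization.** The filters $w_r^{(0)}$ are independent $\mathcal N(0,\sigma_0^2I)$ vectors, and $a_r^{(0)}=b_r^{(0)}=v_0$.

**Gradient Descent.** Given $n$ independent samples, all weights are trained with step size $\eta$ on
$$L_S=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \ell(z)=\log(1+e^{-z}).$$
Any value $\sigma'(0)\in[0,1]$ is allowed. The test error is $L_{\mathcal D}=\mathbb P(yf(x)\le0)$.

**Notations.** Put
$$\kappa=\sigma_p\sqrt{d/n},\qquad A=(v_0/\tilde v)^2=m\kappa v_0^2,\qquad t_1=\Big\lfloor\frac1{10\eta\kappa(1+A)}\Big\rfloor\le\frac{n}{\eta\sigma_p^2dmv_0^2}.$$
As in [SMCZ], all times are at most a large horizon $T^*$. We take $T^*\ge\max\{d,t_1\}$. The notation $\tilde O$ hides powers of
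$$L=\log T^*,\qquad K=\log(e+L/A).$$
The symbols $\lesssim,\gtrsim,\asymp,O,\Omega$ hide constants. These depend only on the constant implicit in the hypothesis $v_0=\Omega(\tilde v)$ or $v_0=O(\tilde v)$.

## 3 Main Results

**Condition 3.1.** Let $\delta\in(0,1)$ and $m,n\ge2$. For a sufficiently large constant $C$:

1. $d\ge C\max\{n\|\mu\|^2/\sigma_p^2,\ n^2\}L^2$.
2. $n\ge C\log(m/\delta)$ and $m\ge C\log(n/\delta)$.
3. $C\sigma_0\sqrt{n\log(8mn/\delta)}\le v_0\le\big(Cm\sigma_0\sigma_p\sqrt{d\log(8mn/\delta)}\big)^{-1}$.
4. $\eta\le n/(Cm\sigma_p^2dv_0^2)$.

Each item is implied by the main condition of [SMCZ]. Define
$$Q=\sqrt{\frac nd}\,\frac{\|\mu\|^2}{\sigma_p^2},\qquad \iota=\frac{m\max\{v_0,\tilde v\}\,\sigma_0\sigma_pd}{\sqrt n},\qquad \Gamma=CL^3K^2.$$
Here $Q$ is the normalized SNR, $\iota$ measures the test noise contributed by the initial filters, and $\Gamma=\tilde O(1)$. Since $AQ=mv_0^2\|\mu\|^2/\sigma_p$, the thresholds in Theorem 1.1 are $Q=\tilde\Theta(1)$ and $AQ=\tilde\Theta(1)$.

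**Theorem 3.2 (Large initialization).** *Assume Condition 3.1 and $v_0=\Omega(\tilde v)$. With probability at least $1-\delta$:*

- ***Convergence.*** *For every $\epsilon>0$, at most $\Gamma/(\eta\kappa A\epsilon)$ iterates $t<T^*$ have $L_S>\epsilon$.*
- ***Benign overfitting.*** *For all $t\ge t_1$, $L_{\mathcal D}\le2\exp\big(-Q^2/(\Gamma^2(1+\iota)^2)\big)$.*
- ***Harmful overfitting.*** *If $Q\le1/\Gamma$, then $L_{\mathcal D}\ge0.2$ for all $t\ge0$.*

**Theorem 3.3 (Small initialization).** *Assume Condition 3.1, $v_0=O(\tilde v)$ and $\eta\kappa\le1/(CLK)$. With probability at least $1-\delta$:*

- ***Convergence.*** *For every $\epsilon>0$, at most $\Gamma/(\eta\kappa\epsilon)$ iterates $t<T^*$ have $L_S>\epsilon$.*
- ***Benign overfitting.*** *For all $t\ge t_1$, $L_{\mathcal D}\le2\exp\big(-(AQ)^2/(\Gamma^2(1+\iota)^2)\big)$.*
- ***Harmful overfitting.*** *If $AQ\le1/\Gamma$, then $L_{\mathcal D}\ge0.2$ from the first time that $L_S\le0.1$ onward. If $Q\le1/\Gamma$, then $L_{\mathcal D}\ge0.2$ for all $t\ge0$.*

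**Comparison with prior works.** These results give the thresholds and convergence time of the two theorems in Section 3 of [SMCZ]. For large initialization, the convergence bound gains a factor $A$. Read literally, the original theorems are false in three respects, and ours differ accordingly.

1. **The initial filters contribute test noise.** Our bounds give the original benign thresholds when $\iota=\tilde O(1)$. This is the inequality needed where [SMCZ, Appendices C.3 and D.3] discard the norm of the initial filter. Their conditions imply it when $m\max\{v_0,\tilde v\}=\tilde O(1)$, but not in general. Example E.1 shows that their conclusion can fail without it.

2. **For small $v_0$, harmful overfitting need not hold from time zero.** The original statement includes all $t\ge0$, although its key lemma concerns the end of the first stage. In Example E.2, an early iterate has vanishing test error far below the threshold.

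3. **For small $v_0$, the step size needs a further bound.** [SMCZ, Appendix D.1.2] use $\eta\kappa=O(1)$, which their conditions do not imply. Example E.3 shows that some such hypothesis is necessary. Ours is stronger than $\eta\kappa=O(1)$ by the logarithmic factor $LK$, which we do not claim is necessary.

## 4 Overview of Proof Technique

**Main challenges.** The two layers amplify each other, and interference between noise patches can deactivate filters. We handle both effects through the *clock*
$$\tau=\sum_{s<t}\frac{\eta}{n}\sum_{i=1}^n\big|\ell'(y_if^{(s)}(x_i))\big|,$$
in units where $\kappa=1$.

### 4.1 Two inequalities for the clock

Let $X$ be, up to constants, the total squared displacement of the filters in the noise directions. Homogeneity gives $X\lesssim L\tau$.

Conversely, each $b_r$ is comparable to $v_0$ plus the displacement of its filter. So $X$ grows exponentially in the part of the clock contributed by samples with $\Omega(m)$ active filters. That part is therefore $O(\log(1+\sqrt{X/A}))$. These two facts form Lemma B.5.

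A bound on $\tau$ then controls the summed training loss, the test noise and the learned signal (Proposition B.7).

### 4.2 Large initialization case

If every sample keeps $\Omega(m)$ active filters, the two inequalities give $\tau\lesssim L/A$. The resulting displacement is too small to deactivate many filters, which closes the induction (Proposition C.1).

### 4.3 Small initialization case

Now a sample may lose most of its filters. It can do so only after reaching a constant margin, and the filters of its own class then retain constant output. If its clock ran much longer, its coefficients would grow too fast to be compatible with $X\lesssim L\tau$. This gives $\tau\lesssim LK$ (Proposition D.1).

## 5 Conclusion

The dependence of benign overfitting on the output initialization follows from layer balance and a perceptron bound. Once the data are fitted, the signal output is of order $\min\{1,A\}\,n\|\mu\|^2/(\sigma_p^2d)$ near the threshold, and the learned test noise is of order $\sqrt{n/d}$, both up to logarithms. Comparing them gives the two thresholds. Label noise and independently placed signal patches are natural next cases for the method.

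## A The Update Formula

### A.1 Normalization

Divide the inputs by $\kappa$, multiply all weights by $\sqrt\kappa$, and multiply $\eta$ by $\kappa$. This maps gradient descent trajectories to gradient descent trajectories. It preserves the network outputs, the hypotheses, and $A,Q,\iota,t_1$. We therefore assume $\kappa=1$. Set
$$\nu=\|\mu\|,\qquad\tau_*=\frac1{1+A},\qquad\beta=\frac{7n}{\sqrt d},\qquad\zeta=4\sigma_0\sqrt{n\log(8mn/\delta)}.$$
Then $\sigma_p=\sqrt{n/d}$, $A=mv_0^2$, $Q=\nu^2/\sigma_p$ and $\iota\asymp\sigma_0\sqrt{md/\tau_*}$. The hypotheses of either theorem give
$$\nu,\beta\le c/L,\qquad\zeta\le cv_0\tau_*,\qquad\eta\le c\tau_*,\tag{1}$$
where $c=O(C^{-1/2})$ is as small as we wish. In particular, $\tau_*/20\le\eta t_1\le\tau_*/10$ and $m\zeta^2\le\tau_*$.

We write $\Delta$ for a one-step increment and $\mathbb E_i$ for the average over the training samples. For $g\in\mathbb R^n$, let $|g|_k=(\mathbb E_i|g_i|^k)^{1/k}$. Then $|g|_1\le|g|_2\le\sqrt n|g|_1$ and $|g|_\infty\le\sqrt n|g|_2$.

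### A.2 Signal-noise decomposition

Decompose each filter orthogonally as $w_r=j_r\gamma_r\mu/\nu+u_r+w_r^\perp$, where $u_r$ is its projection on the span of the $\xi_i$. The margin of a data point is $S_y+yN(\xi)$, with
$$S_y=\nu\sum_rj_ry\,a_r\sigma(j_ry\gamma_r),\qquad N(\xi)=\sum_rj_rb_r\sigma(\langle w_r,\xi\rangle).$$
Let $z_i$ be the margin of sample $i$, and put
$$p_i=\eta|\ell'(z_i)|\in(0,\eta),\qquad h_{r,i}=\langle u_r,\xi_i\rangle,\qquad P_i=\sum_{r:\,j_r=y_i}b_r\sigma(h_{r,i}).$$
The components $w_r^\perp$ neither move nor affect training. The other components satisfy
$$\Delta\gamma_r=\lambda_ra_r,\qquad\Delta a_r=\lambda_r\gamma_r,\qquad\lambda_r=\nu\,\mathbb E_i[p_i\sigma'(j_ry_i\gamma_r)],\tag{2}$$
$$\Delta u_r=b_rq_r,\qquad\Delta b_r=\langle u_r,q_r\rangle,\qquad q_r=j_r\mathbb E_i[y_ip_i\sigma'(h_{r,i})\xi_i].\tag{3}$$

Define $\rho_{r,i}^{(0)}=0$ and $\Delta\rho_{r,i}=b_rp_i\sigma'(h_{r,i})$. With the Gram matrix $G=(\langle\xi_i,\xi_k\rangle/n)_{i,k}$, we have
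$$u_r=u_r^{(0)}+j_r\mathbb E_i[y_i\rho_{r,i}\xi_i],\qquad h_{r,i}=h_{r,i}^{(0)}+j_ry_i\rho_{r,i}+e_{r,i},\tag{4}$$
where $e_r=j_r(G-I)(y_k\rho_{r,k})_k$ is the interference between samples. Finally, set
$$\tau_i^{(t)}=\sum_{s<t}p_i^{(s)},\qquad\tau=\mathbb E_i\tau_i,\qquad R_r=|\rho_r|_2,\qquad X=\sum_rR_r^2.$$

Filter $r$ is *active* on sample $i$ if $h_{r,i}>0$. We call $(r,i)$ an *initial pair* if $j_r=y_i$ and $h_{r,i}^{(0)}>0$. A sample is *covered* if at least $m/8$ filters are active on it.

## B Preliminary Lemmas

### B.1 Concentration lemma

Let $\bar\xi=\mathbb E_i[y_i\xi_i]$ and $k_r=j_r\langle w_r^{(0)},\bar\xi\rangle$.

**Lemma B.1.** *With probability at least $1-\delta$, the following hold for all $r$, $i$ and $t\le T^*$.*

- *(a) $\|G-I\|\le7\sigma_p=\beta/\sqrt n$.*
- *(b) $|h_{r,i}^{(0)}|\le\zeta$, $|k_r|\le\zeta/\sqrt n$, $|\gamma_r^{(0)}|\le\sigma_0\sqrt n$ and $\|w_r^{(0)}\|\le2\sigma_0\sqrt d$. Also $|\sum_rk_r|$ and $|\sum_r\gamma_r^{(0)}|$ are at most $\sigma_0\sqrt{mn}$.*
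- *(c) Each sample is in at least $m/4$ initial pairs, and each filter is in at least $n/8$. At least $m/4$ filters of each sign have $\gamma_r^{(0)}>0$.*
- *(d) $\|\sum_rj_rb_r^{(t)}w_r^\perp\|^2\ge\frac14\sigma_0^2d\sum_r(b_r^{(t)})^2$.*

*Proof.* We can write $G=ZZ^\top/d$ with $Z$ a standard Gaussian $n\times(d-1)$ matrix. The singular values of $Z$ lie within $\sqrt n+s$ of $\sqrt{d-1}$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $s=\sqrt n$ gives (a).

In particular, $\|\xi_i\|^2\le2n$ and $\|\bar\xi\|^2\le2$, so (b) follows from Gaussian and chi-square tail bounds. The counts in (c) are binomial with means $m/2$, $n/4$ and $m/2$, so Hoeffding's inequality applies.

For (d), condition on the data and all $u_r^{(0)},\gamma_r^{(0)}$. This fixes every $b_r^{(t)}$. The sum is then an isotropic Gaussian in dimension $d-n-1$, and the inequality fails with probability $e^{-\Omega(d)}$ for each $t$. Items 1 and 2 of Condition 3.1 allow a union bound over all these events. ∎

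From now on we work on this event. Part (a) gives
$$\big\|\mathbb E_i[g_i\xi_i]\big\|^2=(1\pm\beta)|g|_2^2,\qquad|e_r|_\infty\le\beta R_r,\qquad|e_r|_1\le\beta|\rho_r|_1.\tag{5}$$
Also $\|u_r^{(0)}\|^2=\frac1n(h_r^{(0)})^\top G^{-1}h_r^{(0)}\le2\zeta^2$.

### B.2 Technical lemmas

**Lemma B.2 (Balance).** *At all times, $b_r\ge(v_0+R_r)/2$ and $|b_r-v_0|\le2R_r$. Consequently $\rho_{r,i}$ is nondecreasing, $\sum_rb_r^2\lesssim A+X$, and $b_r^{(s)}\le4b_r^{(t)}$ for $s\le t$.*

*Proof.* Drop the index $r$. Assume the claim before time $t$, and write $R=R^{(t)}$. The increments of $\rho$ so far are nonnegative, so
$$\sum_{s<t}\|\Delta u\|^2\le2\max_{s<t}|\Delta\rho|_\infty\,|\rho^{(t)}|_1\le4\eta(v_0+R)R.\tag{6}$$
At those steps, $\|u\|\le2\zeta+2|\rho|_2\le4b$. Hence $|\Delta b|\le4\|\Delta u\|\le8\eta b$, and $b^{(t)}>0$.

By (3), $\Delta(b^2-\|u\|^2)=(\Delta b)^2-\|\Delta u\|^2$. By (4) and (5), $\|u^{(t)}\|^2-\|u^{(0)}\|^2$ differs from $R^2$ by at most $\beta R^2+2\zeta R$. So at time $t$,
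$$|b^2-v_0^2-R^2|\le\beta R^2+2\zeta R+64\eta(v_0+R)R\le(v_0+R)R/10.$$
This implies both bounds. ∎

The signal recursion can be solved explicitly. Put
$$B=4A\nu^2\tau e^{2\nu\tau},\qquad s_0=\nu mv_0\sigma_0\sqrt n\le c.$$

**Lemma B.3 (Signal).** *At all times,*
$$\tfrac14A\nu^2\,\mathbb E_i[\tau_i\mathbf 1(y_i=y)]-s_0\le S_y\le B+s_0,\qquad S_1+S_{-1}\le2B+\nu\sigma_0\sqrt{An}.$$

*Proof.* By (2), $a_r\pm\gamma_r=(v_0\pm\gamma_r^{(0)})\prod_{s<t}(1\pm\lambda_r^{(s)})$. Here $0\le\lambda_r\le\nu\eta<1$ and $\sum_s\lambda_r^{(s)}\le\nu\tau$. Thus $a_r>0$, and subtracting the two squares gives
$$0\le a_r\gamma_r-v_0\gamma_r^{(0)}\le v_0^2(e^{2\nu\tau}-1+2\nu\tau)\le B/(m\nu).$$
Both upper bounds follow, since $S_1+S_{-1}=\nu\sum_ra_r\gamma_r$.

The same display shows that the filters of sign $-y$ contribute at least $-s_0$ to $S_y$. Those of sign $y$ contribute nonnegative terms. At least $m/4$ of them have $\gamma_r^{(0)}>0$, and for these (2) gives $a_r\ge v_0$ and $\gamma_r\ge\nu v_0\mathbb E_i[\tau_i\mathbf 1(y_i=y)]$. ∎

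**Lemma B.4 (Activations).**

- *(a) Let $j_r=y_i$. In one step, $\sigma(h_{r,i})$ decreases by at most $\beta\eta b_r$. If $z_i\le2$, then $p_i\ge\eta/9$ and $\sigma(h_{r,i})$ does not decrease.*
- *(b) For $t\le t_1$, we have $|\rho_r|_\infty\le v_0\tau_*/5$ and all margins are at most $2$. Every initial pair is active and has $\rho_{r,i}\ge v_0\eta t/18$.*
- *(c) Whenever sample $i$ is not covered, $\sum_re_{r,i}^2\gtrsim A\tau_*^2$.*

*Proof.* (a) By (4) and Lemma B.1(a), $\Delta h_{r,i}\ge b_r(p_i\sigma'(h_{r,i})-\beta\eta)$. Now use $|\ell'(2)|>1/9>\beta$.

(b) Inductively, $b_r\le2v_0$ before time $t$ gives $|\rho_r^{(t)}|_\infty\le2v_0\eta t\le v_0\tau_*/5$. Lemma B.2 then gives $b_r^{(t)}\le2v_0$. Hence $h_{r,i}\le v_0\tau_*/2$ and $P_i\le A\tau_*\le1$. Since $\tau\le\tau_*$, Lemma B.3 gives $S_y\le1$. So $z_i\le S_{y_i}+P_i\le2$. The last claim follows from (a) and $b_r\ge v_0/2$.

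(c) By (b), the time exceeds $t_1$. At least $m/8$ initial pairs $(r,i)$ are inactive. By (4), each has $|e_{r,i}|\ge\rho_{r,i}^{(t_1)}\ge v_0\tau_*/360$. ∎

Let $\alpha_i$ be the part of the sum $\tau_i$ coming from steps at which sample $i$ is covered.

**Lemma B.5 (Perceptron inequalities).** *At every time $T\in[t_1,T^*]$,*
$$X\lesssim L\tau,\qquad|\alpha|_2\le64\log\big(1+\sqrt{X/A}\big).$$

*Proof.* By (3), $S_y\ge-1$, and the inequality $|\ell'(z)|(z-L)\le e^{-L}$,
$$\sum_r\langle u_r,\Delta u_r\rangle=\mathbb E_i[p_i(z_i-S_{y_i})]\le(L+1)\mathbb E_ip_i+\eta/T^*.$$
Sum $\Delta\|u_r\|^2=2\langle u_r,\Delta u_r\rangle+\|\Delta u_r\|^2$ over filters and steps. Using (6) and $R_r^2\lesssim\|u_r\|^2+\zeta^2$, we get
$$X\lesssim m\zeta^2+L\tau+\eta+\eta\sqrt{AX}+\eta X.$$
Absorbing the last two terms gives $X\lesssim L\tau+m\zeta^2+\eta+\eta^2A\lesssim L\tau+\tau_*$. Since $\tau\ge\eta t_1/9\gtrsim\tau_*$, the first inequality follows.

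For the second, let $\phi=\alpha^{(T)}/|\alpha^{(T)}|_2$ and $H_r=v_0+\mathbb E_i[\phi_i\rho_{r,i}]$. Then $H_r\le v_0+R_r\le2b_r$, so
$$\Delta H_r\ge\tfrac12H_r\,\mathbb E_i[\phi_ip_i\sigma'(h_{r,i})].$$
As $\log(1+x/2)\ge x/4$ on $[0,1]$,
$$\log\big(1+R_r^{(T)}/v_0\big)\ge\tfrac14\sum_{t<T}\mathbb E_i[\phi_ip_i\sigma'(h_{r,i})].$$
Average over the $2m$ filters. The right side becomes at least $|\alpha|_2/64$. By concavity, the left side becomes at most $\log(1+\sqrt{X/A})$. ∎

### B.3 Test error analysis

Let $\Phi$ be the standard normal distribution function, and put
$$V=\sqrt{A+X}\,\big(\sigma_0\sqrt{md}+\sqrt X\big),\qquad M=\sum_rb_r|\rho_r|_1.$$

**Lemma B.6.**

- *(a) For $t\ge t_1$, $L_{\mathcal D}\le2\exp\big(-\Omega((A\tau_*Q/V)^2)\big)$.*
- *(b) For $t\ge0$, $L_{\mathcal D}\ge0.2$ whenever $B/\sigma_p\le c_0(M+\sigma_0\sqrt{Ad})$. Here $c_0>0$ is a constant independent of $C$.*

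*Proof.* (a) Each class has at least $n/8$ samples, and $\tau_i\gtrsim\tau_*$. By Lemma B.3, an error therefore requires
$$s_0+\sum_rb_r|\langle w_r,\xi\rangle|\gtrsim A\tau_*\nu^2.$$
Each $\langle w_r,\xi\rangle$ is a centered Gaussian with standard deviation at most $2\sigma_p(\sigma_0\sqrt d+R_r)$, and $s_0\le\sigma_pV$. By the triangle and Cauchy–Schwarz inequalities, the left side has sub-Gaussian norm $O(\sigma_pV)$. The sub-Gaussian tail bound proves (a).

(b) Since $\sigma(z)-\sigma(-z)=z$,
$$N(\xi)-N(-\xi)=\langle U,\xi\rangle,\qquad U=\sum_rj_rb_r(u_r+w_r^\perp).$$
The margins of $(\mu,\xi)$ with label $1$ and $(-\mu,-\xi)$ with label $-1$ add up to $S_1+S_{-1}+\langle U,\xi\rangle$. If this is negative, one of the two points is misclassified. Hence
$$L_{\mathcal D}\ge\frac12\Phi\Big(-\frac{S_1+S_{-1}}{\sigma_p\|U\|}\Big).\tag{7}$$

Lemma B.1(d) gives $\|U\|\gtrsim\sigma_0\sqrt{Ad}$. Also $|(b_r-v_0)k_r|\le2R_r\zeta/\sqrt n\le4cb_r|\rho_r|_1$. So (4) and (5) give
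$$2\|U\|\ge\langle U,\bar\xi\rangle\ge\sum_rb_r\big(k_r+(1-\beta)|\rho_r|_1\big)\ge M/2-\sigma_0\sqrt{An}.$$
Together, these yield $\|U\|\gtrsim M+\sigma_0\sqrt{Ad}$. By Lemma B.3, the fraction in (7) is at most $O(c_0+\nu)\le1/4$. Finally, $\Phi(-1/4)>0.4$. ∎

**Proposition B.7.** *Suppose $\tau^{(T^*)}\lesssim LK\tau_*$. Then:*

- *(i) $\eta\sum_{t<T^*}L_S^{(t)}\lesssim L^2K^2\tau_*$.*
- *(ii) For $t\ge t_1$, $L_{\mathcal D}\le2\exp\big(-\Omega\big((A\tau_*Q)^2/(L^4K^2(1+\iota)^2)\big)\big)$.*
- *(iii) If $Q\le1/\Gamma$, then $L_{\mathcal D}\ge0.2$ for all $t\ge0$.*

*Proof.* Lemma B.5 and the monotonicity of $X$ give $X\lesssim L^2K\tau_*$ and $A+X\lesssim L^2K/\tau_*$ at all times.

(i) If $j_r\ne y_i$, then $h_{r,i}\le\zeta+\beta R_r$. Therefore
$$-z_i\le1+\sum_rb_r(\zeta+\beta R_r)\lesssim1+\sqrt{A+X}\,(\sqrt m\zeta+\beta\sqrt X)\lesssim LK.$$
Now sum the inequality $\ell(z)\le2(1+\sigma(-z))|\ell'(z)|$ over samples and steps.

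(ii) We have $V\lesssim L^2K(1+\iota)$. Apply Lemma B.6(a).

(iii) Here $\nu\le\sqrt Q\le1/(LK)$, so $e^{2\nu\tau}\lesssim1$. Let $s=\min\{\eta t,\tau_*\}$. Then $\tau\lesssim LKs$, while Lemmas B.1(c) and B.4(b) give $M\gtrsim As$. Thus $B/\sigma_p\lesssim LKQM\le M/C$, and Lemma B.6(b) applies. ∎

## C Proof of Large Initialization

In this section $A\gtrsim1$, so $\tau_*\asymp1/A$.

**Proposition C.1.** *For $T\le T^*$, every sample is covered and $\tau\lesssim L/A$.*

*Proof.* Lemma B.4(b) handles $T\le t_1$. Let $T>t_1$ and suppose that all samples are covered before time $T$. Then $\tau_i=\alpha_i$, and Lemma B.5 gives
$$\tau\le|\alpha|_2\lesssim\sqrt{X/A}\lesssim\sqrt{L\tau/A}.$$
Hence $\tau\lesssim L/A$ and $X\lesssim L^2/A$. It follows that
$$\sum_re_{r,i}^2\le\beta^2X\lesssim c^2/A\asymp c^2A\tau_*^2.$$
For small $c$, Lemma B.4(c) shows that every sample is covered at time $T$. ∎

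*Proof of Theorem 3.2.* Apply Proposition B.7, noting that $A\tau_*\asymp1$. ∎

## D Proof of Small Initialization

In this section $A\lesssim1$, $\tau_*\asymp1$ and $\eta\le c/(LK)$.

### D.1 Bounding the clock

**Proposition D.1.** *For $T\le T^*$, we have $S_{\pm1}\le1$ and*
$$\tau\lesssim K\min\big\{L,\ 1+L^3\sigma_p\sqrt{K/A}\big\}.$$

*Proof.* We first prove $\tau\le C_1LK$ by induction on $T$. The constant $C_1$ is chosen before $c$. The claim is clear for $T\le t_1$. If it holds at $T-1$, then $\tau\le2C_1LK$ up to time $T$. For small $c$, at all these times,
$$B\le4A\nu e^{3\nu\tau}\le4A\nu e^{K/4}\le4\nu(eA+L)\le1/2.\tag{8}$$
So $S_{\pm1}\le1$. By Lemma B.5, $\beta\eta\sum_rb_r^2\lesssim c^2C_1$, so this quantity is also at most $1/2$.

**Step 1: an uncovered sample has $P_i\ge1/8$.** Suppose that $i$ is uncovered at time $t\le T$. By Lemma B.4(a), its margin has exceeded $2$ at some time. Let $s\le t$ be the last such time. Then $P_i^{(s)}\ge z_i^{(s)}-S_{y_i}^{(s)}\ge1$.

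Between $s$ and $t$, the activations of filters of sign $y_i$ on $\xi_i$ can decrease only in step $s$. Lemmas B.2 and B.4(a) give
$$4P_i^{(t)}\ge\sum_{r:\,j_r=y_i}b_r^{(s)}\sigma(h_{r,i}^{(t)})\ge P_i^{(s)}-\beta\eta\sum_r(b_r^{(s)})^2\ge1/2.$$

**Step 2: a long clock forces large coefficients.** Fix $i$ and $\theta\in(0,1/2]$. Let $t$ be the last time with $\tau_i^{(t)}\le\theta\tau_i^{(T)}$, and put $D_r=\zeta+\beta R_r^{(T)}$. Consider a filter with $j_r=y_i$. By (4), $|h_{r,i}-\rho_{r,i}|\le D_r$ up to time $T$.

If $\rho_{r,i}^{(t)}>D_r$, the filter stays active on $i$ throughout $[t,T]$. Lemma B.2 then gives
$$\rho_{r,i}^{(T)}\ge b_r^{(t)}\tau_i^{(T)}/8,\qquad\rho_{r,i}^{(t)}\le4b_r^{(t)}\theta\tau_i^{(T)}.$$
So in every case, $\rho_{r,i}^{(t)}\le D_r+32\theta\rho_{r,i}^{(T)}$.

By Step 1 and the identity $p_iP_i=\sum_{r:\,j_r=y_i}h_{r,i}\Delta\rho_{r,i}$,
$$\theta\tau_i^{(T)}-\eta\le\tau_i^{(t)}\le\alpha_i^{(T)}+8\sum_{s<t}p_i^{(s)}P_i^{(s)}\le\alpha_i^{(T)}+8\sum_{r:\,j_r=y_i}\big(\rho_{r,i}^{(t)}+D_r\big)\rho_{r,i}^{(t)}.$$
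Since $\sum_rD_r^2\lesssim1+\beta^2X^{(T)}$, we obtain, at time $T$,
$$\theta\tau_i\lesssim1+\alpha_i+\beta^2X+\theta^2\sum_r\rho_{r,i}^2.\tag{9}$$

**Step 3: averaging.** Let $\pi$ be the fraction of samples that are uncovered at some time before $T$. Use (9) for these samples and $\tau_i=\alpha_i$ for the others. By Cauchy–Schwarz,
$$\tau\lesssim(1+\sqrt\pi/\theta)(1+|\alpha|_2)+(\beta^2/\theta+\theta)X.$$
Take $\theta=c_1/L$ with $c_1$ a small constant, and require $c\le c_1$. Since $X\lesssim L\tau$, the last term is $O(c_1\tau)$ and can be absorbed. Lemma B.5 also gives $1+|\alpha|_2\lesssim\log(e+C_1L^2K/A)\lesssim K+\log C_1$. Thus
$$\tau\lesssim(1+L\sqrt\pi)(K+\log C_1),\tag{10}$$
with an implied constant independent of $C_1$. As $\pi\le1$, a large $C_1$ closes the induction.

**Step 4: few samples are ever uncovered.** We use the dyadic argument of Rademacher and Menshov. For a dyadic interval of steps $J\subseteq[0,T)$, let $\Delta_J$ be the increment over $J$. Each $[0,t)$ is a disjoint union of $O(L)$ such intervals. By Cauchy–Schwarz and Lemma B.1(a),
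$$\mathbb E_i\max_{t\le T}(e_{r,i}^{(t)})^2\lesssim L\sum_J|\Delta_Je_r|_2^2\lesssim L\sigma_p^2\sum_J|\Delta_J\rho_r|_2^2\lesssim L^2\sigma_p^2(R_r^{(T)})^2.$$
The last step holds because $\rho_r$ is nondecreasing, so the intervals of each length contribute at most $(R_r^{(T)})^2$. Summing over $r$ and applying Lemma B.4(c) gives $\pi A\lesssim L^2\sigma_p^2X\lesssim L^4K\sigma_p^2$. Substitute this into (10). ∎

### D.2 Test error analysis

*Proof of Theorem 3.3.* Propositions D.1 and B.7 give every claim except harmful overfitting when $AQ\le1/\Gamma$. By Lemma B.6(b), it suffices to prove that $M\gtrsim1$ after fitting and that $B/\sigma_p\lesssim C^{-1/2}$.

Consider the first time with $L_S\le0.1$. Since $\ell(2)>0.1$, Jensen's inequality gives $\mathbb E_iz_i>2$. By Lemma B.4(b), this time exceeds $t_1$, so $|\rho_r|_1\gtrsim v_0\tau_*$. In particular, $|\rho_r|_1\ge\zeta$. Using $S_y\le1$, (4) and (5),
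$$1\le\mathbb E_iP_i\le\sum_rb_r\big(\zeta+(1+\beta)|\rho_r|_1\big)\le3M.$$
By Lemma B.2, $M\ge1/12$ from then on.

If $A\ge\sigma_p^2L^4K^3$, then $L/A\le d\le T^*$, so $K\lesssim L$. Proposition D.1 gives $\tau\lesssim L$, and hence $B/\sigma_p\lesssim AQL\le1/C$.

Otherwise, (8) gives
$$B\lesssim A\nu(L/A)^{1/4}=\sqrt{\sigma_pAQ}\,(AL)^{1/4}\le\sigma_p\sqrt{AQ\,L^{5/2}K^{3/2}}\le\sigma_pC^{-1/2}.\qquad∎$$

## E Necessity of the Corrections

This appendix is not used in the proofs above. In the original units, take
$$\sigma_p=1,\qquad d=n^6,\qquad\|\mu\|^2=n^{11/4},\qquad\sigma_0=n^{-6},\qquad T^*=n^{20},$$
with $\delta$ fixed and $n\to\infty$. Then $\kappa=n^{5/2}$ and $Q=n^{1/4}$. Substitution shows that each example satisfies all five items of the main condition of [SMCZ]. We specify $m,\eta,v_0$ in the original units and compute in the normalized ones.

**Example E.1 (Noise from the initial filters).** Let $m=\lceil\log^2n\rceil$, $\eta=n^{-10}$ and $v_0=n\ge\tilde v$. Proposition C.1 gives $B/\sigma_p\lesssim LQ$, whereas $\sigma_0\sqrt{Ad}\asymp\iota/\sqrt m\ge\sqrt n$. By Lemma B.6(b), $L_{\mathcal D}\ge0.2$ at all times, although $Q$ is polynomially above the threshold.

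**Example E.2 (An early iterate generalizes).** Keep $m$ and $\eta$, and let $v_0=n^{-2}\le\tilde v$. Then $AQ=mn^{-5/4}$ is polynomially below the threshold. At time $t_1$, Lemma B.4(b) gives $X\lesssim A$. Since $\sigma_0\sqrt d\le v_0$, we have $V\lesssim A$. Lemma B.6(a) yields $L_{\mathcal D}\le2e^{-\Omega(\sqrt n)}$ at that time.

**Example E.3 (Large steps).** Let $m=n^2$ and $v_0=\eta=n^{-2.35}$. Then $A=n^{-0.2}$ and $\iota=n^{-3/4}$, and $AQ=n^{0.05}$ is polynomially above the threshold. After normalization,
$$\eta=n^{0.15},\qquad\nu=n^{-9/8},\qquad\beta=7n^{-2},\qquad\zeta\le n^{-3}v_0.$$
Equations (2)–(5), (7) and Lemma B.1 hold for any step size. Lemma B.3 still holds because $\nu\eta<1$.

At time $0$ the margins are $o(1)$, so $p_i\asymp\eta$ and $b_r^{(1)}=v_0+O(\eta\zeta)\asymp v_0$. Hence, at time $1$,
$$0\le\rho_{r,i}\lesssim\eta v_0,\qquad\rho_{r,i}\asymp\eta v_0\ \text{ on initial pairs},\qquad h_{r,i}=j_ry_i\rho_{r,i}+o(\eta v_0).$$
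The margins are then $O(A\eta)=o(1)$, so the same estimates hold at time $2$. Moreover, (3) and Lemma B.1(c) give $b_r^{(2)}\asymp\eta^2v_0$. At time $2$, all margins and $\langle U,\bar\xi\rangle$ are therefore of order $A\eta^3=n^{1/4}$.

By induction, every later update up to $T^*$ has size $e^{-\Omega(n^{1/4})}$. So these estimates persist and $\tau\le3\eta$. Lemma B.3 gives $S_1+S_{-1}\lesssim A\nu^2\eta$, and the fraction in (7) is at most $O(Q/\eta^2)=O(n^{-0.05})$. Thus $L_{\mathcal D}\ge0.2$ for all $2\le t\le T^*$.
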